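\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}
\title{The Exact Number of Shared Models for\\ Equitable Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server that supports $K$ users with one shared model cannot guarantee vanishing long-term fairness regret. Existing guarantees therefore restrict how the tasks change, or weaken the benchmark. This paper determines how many shared models remove the obstacle. For $\alpha$-fairness and utilities in $[u_{\min},u_{\max}]$, let $\rho=(u_{\max}/u_{\min})^{\alpha}$. We prove that a server running $r$ models per slot can match the fairest single model in hindsight, on every task sequence, if and only if $r\ge K\rho/(K+\rho-1)$. In particular, $\lceil\rho\rceil$ models suffice for any number of users. The threshold is the same for non-convex losses and for bandit feedback. It is attained by an explicit algorithm, built on a sharp coupling lemma, whose per-user regret over $m$ slots and $N$ candidate models is $\mathcal O(\sqrt{\log N/m})$ under full feedback. Below the threshold, including the case of one model, we identify the minimax regret for many users as the value of a one-user variational problem.
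\end{abstract}

\begin{IEEEkeywords}
AI-RAN, Multi-Task Learning, Fairness, Online Learning, Coupling.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Motivation}. An AI-enabled Radio Access Network (AI-RAN) can host only a few machine learning models at a time, so its users have to share them. Raptis, Aslan and Iosifidis \cite{raptis} ask for a Multi-Task Learning (MTL) mechanism that makes this sharing equitable. They apply an $\alpha$-fairness function to the utilities that the users accumulate over a round, and aim to match the fairest model in hindsight however the tasks evolve.

With one shared model this goal is out of reach \cite{sisalem}. The priority that a user deserves depends on her final utility, and the early slots must be served before that is known. Accordingly, the proof in \cite{raptis} removes a residual term by assuming that the perturbations are restricted. With one model per user the goal is easy, since each user can run her own no-regret algorithm, but then nothing is shared.

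\emph{This paper finds the exact number of shared models at which equity becomes attainable on every task sequence, and the regret that remains with fewer models.}

\textbf{Related Work}. Regret for functions of cumulative payoffs was introduced in \cite{evendar}. For $\alpha$-fairness, Si Salem et al.\ \cite{sisalem} prove the impossibility above and obtain vanishing regret under restricted perturbations. The mechanism of \cite{raptis} adds a meta-learned initialization \cite{khodak}. Against arbitrary sequences, Sinha et al.\ \cite{sinha} reach the benchmark up to a factor $(1-\alpha)^{-(1-\alpha)}$, for $\alpha<1$ only. Opportunistic approachability \cite{marinov} also relaxes the target. In online allocation \cite{banerjee,huang,waterfill} each item is seen before it is assigned, and the guarantees are again approximate. We keep the exact benchmark and the arbitrary sequences, for all $\alpha$, and ask what they cost in models.

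Serving many users with a few models is common in clustered federated learning \cite{ghosh}. Extra resources have been traded for regret in \cite{falck}, where one player is credited with the best of several arms in hindsight. Our users are assigned before the utilities are seen. Answering a distribution over rival decisions with $r$ independent samples from it is an idea from stable lotteries \cite{cheng,cai}, which are offline and concern pairwise preferences. Selecting a prescribed law from a list of samples is studied in \cite{khisti,phan}. Our coupling uses both ideas, and needs two further steps to be sharp for each $K$.

\textbf{Contributions}. \emph{(i)} We prove that vanishing fairness regret requires exactly $\lceil K\rho/(K+\rho-1)\rceil$ models (Th.~\ref{th:threshold}). \emph{(ii)} We give an algorithm that works at this threshold, with a per-user regret that does not depend on $K$ (Th.~\ref{th:library}). In the online-within-online (OWO) setting of \cite{raptis}, it has an $\mathcal O(1/\sqrt m)$ rate with no perturbation assumption (Th.~\ref{th:owo}). \emph{(iii)} We show that matching the best deployment of $s$ models, for all $K$, takes exactly $\lceil s\rho\rceil$ models (Th.~\ref{th:s}). \emph{(iv)} We characterize the many-user minimax regret for every number of models (Th.~\ref{th:floor}).

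\section{System Model and Problem Statement}

\textbf{Model}. There are $K\ge2$ users and $T$ rounds of $m$ slots. We describe one round and omit its index until Th.~\ref{th:owo}. Models lie in a compact set $\Theta\subset\mathbb R^d$. In slot $i$, user $k$ has a $G$-Lipschitz utility $u_{ik}:\Theta\to[a,b]$, where $0<a=u_{\min}<b=u_{\max}$. The sequence of utilities is arbitrary, unknown, and fixed before play. We assume convexity of $\Theta$ and concavity of $u_{ik}$ only where stated.

At the start of slot $i$ the server (the \emph{learner}) picks, possibly at random, a model $\theta_{ik}\in\Theta$ for each user, subject to
\[
|\{\theta_{i1},\dots,\theta_{iK}\}|\le r .
\]
The system of \cite{raptis} has $r=1$. Under \emph{full feedback}, which is the default, the learner then observes the functions $u_{ik}$. Under \emph{bandit feedback} it observes only the numbers $u_{ik}(\theta_{ik})$, so no model is evaluated unless it is deployed.

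\textbf{Problem Statement}. For $\alpha>0$, fairness is measured by $F_\alpha(u)=\sum_k f(u_k)$, where $f(x)=(x^{1-\alpha}-1)/(1-\alpha)$, or $f(x)=\log x$ if $\alpha=1$. We write
\[
\Delta=b-a,\qquad L=f'(a),\qquad \rho=\frac{f'(a)}{f'(b)}=\Big(\frac ba\Big)^{\alpha}.
\]
Let $U_k=\frac1m\sum_i u_{ik}(\theta_{ik})$ and $\bar u_k(\theta)=\frac1m\sum_i u_{ik}(\theta)$. The per-user \emph{fairness regret} of the round is
\[
\Reg_m=\frac1K\Big[\max_{\theta\in\Theta}F_\alpha\big(\bar u(\theta)\big)-\E F_\alpha(U)\Big].
\]
Its average over the rounds is the round-average fairness regret of \cite{raptis}, divided by $K$. The part of it that no learner can avoid is the \emph{regret floor}
\[
\Gamma(K,r)=\sup_{d,\Theta,G}\ \limsup_{m\to\infty}\ \inf_{\text{learner}}\ \sup_{\{u_{ik}\}}\Reg_m .
\]
Constant utilities show that $\Gamma\ge0$. We ask when $\Gamma$ is zero, and how large it is otherwise. All our lower bounds use affine utilities on a simplex, so they apply to the convex setting of \cite{raptis}.

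\section{Multi-Model Fair Learning Mechanism}

Primal-dual methods try to learn the final priorities of the users. Our mechanism instead performs well under all possible priorities at once.

\textbf{Problem Transformation}. Let $\psi(z)=\max\{z,\rho z\}$. Since $L/\rho\le f'\le L$ on $[a,b]$, all $o,v\in[a,b]^K$ satisfy
\begin{equation}\label{eq:psi}
F_\alpha(o)-F_\alpha(v)\le\frac L\rho\sum_k\psi(o_k-v_k).
\end{equation}
So it is enough that, relative to any fixed model, the total gain of the users who gain is at least $\rho$ times the total loss of those who lose.

We first seek this guarantee against a finite \emph{library} $\Y$ of $N\ge2$ candidates. A candidate $y$ is a fixed model or, under full feedback, a deterministic online learner. We write $u_{ik}(y)$ for the utility of its model in slot $i$, and $\bar u_k(y)$ for the average.

\textbf{Coupled-Weights Algorithm}. The algorithm is a variant of exponential weights \cite{cbl}. It keeps a score $R_k(y)$, the regret of user $k$ to candidate $y$ so far, and sets
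\begin{equation}\label{eq:weights}
\begin{aligned}
W_k(y)&=\tfrac12\big(e^{\eta R_k(y)}+e^{\rho\eta R_k(y)}\big),\\
\lambda_k(y)&=\tfrac12\big(e^{\eta R_k(y)}+\rho e^{\rho\eta R_k(y)}\big)/W_k(y),\\
\mu(y)&\propto\textstyle\prod_k W_k(y)^{1/K},\qquad \mu_k(y)\propto\lambda_k(y)\mu(y).
\end{aligned}
\end{equation}
User $k$ should receive a model with law $\mu_k$. Independent draws could need $K$ different models. However, the $\mu_k$ are all obtained from one law by factors in $[1,\rho]$, and this lets the users share.

\begin{lemma}[Sharp coupling]\label{lem:coupling}
Let $\mu$ be a distribution on a finite set $\Y$. For $k\le K$, let $\lambda_k:\Y\to[1,\rho]$ and $\mu_k\propto\lambda_k\mu$. Then there are random variables $X_k\sim\mu_k$ that almost surely take at most
\[
r^\star=\Big\lceil\frac{K\rho}{K+\rho-1}\Big\rceil
\]
distinct values.
\end{lemma}

The construction replaces $\mu$ by a random law on $K$ points and draws $r^\star$ samples from it. It replaces repeated samples by uniformly chosen unused points, and lets each user select from the result.

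After the slot, the learner estimates the losses $\ell_k=b-u_{ik}$ by
\begin{equation}\label{eq:est}
\hat\ell_k(y)=\ell_k(y)\qquad\text{or}\qquad
\hat\ell_k(y)=\frac{\ell_k(y)\mathbf 1\{X_k=y\}}{\mu_k(y)+\gamma},
\end{equation}
under full or bandit feedback, respectively. The latter is the implicit-exploration estimator \cite{neu}. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[ht]
\caption{Coupled Weights (one round)}\label{alg}
\begin{algorithmic}[1]
\Require library $\Y$, ratio $\rho$, parameters $\eta,\gamma$
\State $R_k(y)\gets0$ for all $k,y$
\For{$i=1$ \textbf{to} $m$}
\State Compute $\mu,\lambda_k,\mu_k$ by \eqref{eq:weights}
\State Draw $X_1,\dots,X_K$ by Lemma~\ref{lem:coupling}
\State Serve each user $k$ with $X_k$ and form $\hat\ell_k$ by \eqref{eq:est}
\State $R_k(y)\gets R_k(y)+\langle\mu_k,\hat\ell_k\rangle-\hat\ell_k(y)$ for all $k,y$
\EndFor
\end{algorithmic}
\end{algorithm}

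\textbf{Complexity and Performance Analysis}. Lemma~\ref{lem:coupling} can be implemented in time polynomial in $N$ and $K$. If $r\ge\rho$, a simpler rule (Lemma~\ref{lem:switch} in the appendix) takes $\mathcal O(K(N+r))$ operations per slot. Our main result is the following. All proofs are in the appendix.

\begin{theorem}\label{th:threshold}
$\Gamma(K,r)=0$ if and only if $r\ge r^\star$. The same holds under bandit feedback.
\end{theorem}

Sufficiency follows from a finite-time bound. Let $0<\sigma\le\Delta$ be a known bound on $|u_{ik}(y)-u_{ik}(y')|$ over the library.

\begin{theorem}\label{th:library}
Alg.~\ref{alg} deploys at most $r^\star$ models per slot. With the parameters given in the proof, for every $y\in\Y$ the quantity $\frac1K[F_\alpha(\bar u(y))-\E F_\alpha(U)]$ is at most
\[
2L\sigma\sqrt{\frac{\log 2N}{m}}\qquad\text{and}\qquad
4L\Delta\sqrt{\frac{N\log 2N}{m}}
\]
under full and bandit feedback, respectively.
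\end{theorem}

Neither bound depends on $K$ or needs concave utilities. The first has the optimal order in $N$ and $m$, because with identical users the problem is prediction with expert advice \cite{cbl}. The algorithm sees $F_\alpha$ only through $\rho$. One run therefore gives these bounds for every welfare function whose partial derivatives lie in $[L/\rho,L]$.

We now return to the OWO setting of \cite{raptis}. Let $\Theta$ be convex with diameter $D$, and let the utilities be concave with supergradients of norm at most $G$. Suppose the fairest models $\theta_t^\star$ of the rounds lie within a known distance $D^\star$ of each other. As in \cite{raptis,khodak}, the outer loop starts from any $x_1\in\Theta$ and sets $x_t$ to the average of $\theta^\star_1,\dots,\theta^\star_{t-1}$. The inner loop runs Alg.~\ref{alg} on a library built around $x_t$.

\begin{theorem}\label{th:owo}
With $r^\star$ models per slot, the round-average of $\Reg_m$ is at most
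\[
LG\Big(D^\star+\frac DT\Big)\Big(\varepsilon+4\sqrt{\frac{\log 2N}{m}}\Big)
\]
on every such sequence, for each of three libraries:
\begin{itemize}
\item[(A)] a net, with $N\le(1+2\sqrt m)^d$ and $\varepsilon=1/\sqrt m$;
\item[(B)] $N=2^K$ gradient learners, with $\varepsilon=1/\sqrt m$;
\item[(C)] $N=K^n$ gradient learners, with $\varepsilon=7/\sqrt n$, for any integer $1\le n\le\sqrt m$.
\end{itemize}
\end{theorem}

Libraries (A) and (B) give the $D^\star/\sqrt m$ rate sought in \cite{raptis}, up to a factor of order $\sqrt{\min\{K,d\log m\}}$. Library (C) reaches any fixed accuracy in time polynomial in $K$ and $d$. With $n=\lfloor\sqrt m\rfloor$, it gives the dimension-free rate $\mathcal O(m^{-1/4}\sqrt{\log K})$.

The benchmark may also be given several models. The overhead is then still the factor $\rho$.

\begin{theorem}\label{th:s}
Replace the benchmark by the best $s$ fixed models together with the best fixed assignment of users to them. The regret floor is zero for all $K$ if and only if $r\ge s\rho$.
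\end{theorem}

\section{Performance Evaluation}

We evaluate the threshold, and then the loss below it, analytically.

\textbf{Size of the Threshold}. Table~\ref{tab} uses the utility range $[1,3.3]$ from the digit-recognition experiment of \cite{raptis}. For proportional fairness ($\alpha=1$), three models suffice for up to 23 users, and four suffice for any number. With two users and one model, \eqref{eq:lower} below with $\delta=1/3$ gives $\Gamma(2,1)>0.05$.

\begin{table}[ht]
\centering
\caption{The threshold $r^\star$ for utilities in $[1,3.3]$.}\label{tab}
\begin{tabular}{c|cccc}
 & $K=2$ & $K=10$ & $K=100$ & $K\to\infty$\\\hline
$\alpha=1/2$ & 2 & 2 & 2 & 2\\
$\alpha=1$ & 2 & 3 & 4 & 4\\
$\alpha=2$ & 2 & 6 & 10 & 11
\end{tabular}
\end{table}

\textbf{Regret Below the Threshold}. A \emph{one-user process} consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{n-1}$, and random variables $o_1,\dots,o_n\in[a,b]$ that need not be adapted. One may think of $o_j$ as a user's utility under the still unknown benchmark. Let
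\begin{equation}\label{eq:v}
v_j=a+\int_a^b\big(1-\Prob(o_j\le x\mid\mathcal F_{j-1})^r\big)\,dx .
\end{equation}
This is the conditional mean of the best of $r$ independent copies of $o_j$. With $\bar o$ and $\bar v$ the averages over $j$, define
\[
V_r=\sup\ \E\big[f(\bar o)-f(\bar v)\big],
\]
where the supremum is over all $n$ and all one-user processes.

\begin{theorem}\label{th:floor}
For every $r\ge1$, we have $\Gamma(K,r)\le V_r$ for all $K$, and $\lim_{K\to\infty}\Gamma(K,r)=V_r$.
\end{theorem}

For $r=1$ we have $v_j=\E[o_j\mid\mathcal F_{j-1}]$. The best possible guarantee in the system of \cite{raptis} is thus the sharp constant in a comparison between a sum and its compensator, a classical type of martingale inequality \cite{burkholder}. The formula gives explicit estimates for narrow and for wide utility ranges.

\begin{corollary}\label{cor}
(i) With $u_0=(a+b)/2$,
\[
\Big|V_1-\frac{\alpha\Delta^2}{24\,u_0^{\alpha+1}}\Big|\le\frac{\alpha(\alpha+1)\Delta^3}{24\,a^{\alpha+2}} .
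\]
(ii) For $\alpha=1$ and every $r$,
\[
\log\Big(1+\frac{\log\rho}{r}\Big)-4\le V_r\le\log\Big(1+\frac{\log\rho}{r}\Big).
\]
\end{corollary}

So exact proportional fairness for many users needs $\lceil\rho\rceil$ models, while $\lceil\varepsilon^{-1}\log\rho\rceil$ models already bring the floor below $\varepsilon$.

\section{Conclusions and Future Work}

Long-term equity on arbitrary task sequences is attainable with a number of shared models that stays bounded as users are added, and we have determined that number. Three questions remain open. First, $r$ limits the deployed models, whereas Th.~\ref{th:owo} also evaluates a large library. We do not know whether its $1/\sqrt m$ rate can be attained in polynomial time. Second, the learner behind Th.~\ref{th:floor} comes from the minimax theorem and is not efficient. Third, for a fixed $K$ and $r<r^\star$ we have bounds on $\Gamma(K,r)$, but not its value.

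\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:coupling}}. Write $r=r^\star$. If $r\ge K$, draw the $X_k$ independently. Otherwise the definition of $r^\star$ gives
\begin{equation}\label{eq:c}
\rho-1\le c:=\frac{K(r-1)}{K-r}.
\end{equation}

\emph{Step 1: reduction to $K$ points.} Let $\Lambda_k=\langle\mu,\lambda_k\rangle$. The set
\[
\{\nu\in\mathbb R_+^{\Y}:\ \langle\nu,\lambda_k\rangle=\Lambda_k\ \text{ for all }k\}
\]
contains $\mu$, and is bounded because $\lambda_k\ge1$. It has $K$ equality constraints, so each vertex has at most $K$ nonzero entries. Draw a random vertex $\nu$ with $\E\nu=\mu$. Then $\lambda_k\nu/\Lambda_k$ is a probability distribution with mean $\mu_k$, and it suffices to couple these distributions given $\nu$. This is the same problem, with the normalized $\nu$ in place of $\mu$. After deleting or adding points of zero mass, we may assume $|\Y|=K$.

\emph{Step 2: the deployed set.} Draw $r$ independent samples from $\mu$, and let $J$ be the number of distinct values. Add $r-J$ unused points, chosen uniformly, to get a set $S$ of size $r$. We claim that every nonempty $A\subseteq\Y$ of mass $x=\mu(A)$ satisfies
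\begin{equation}\label{eq:miss}
\Prob(S\cap A=\emptyset)\le(1-x)^r\,\frac{1-r/K}{(1-1/K)^r}\le\frac{1-x}{1+cx}.
\end{equation}

Assume $x<1$, as the other case is trivial. For $S$ to miss $A$, the samples must miss $A$ and the added points must miss one fixed element of $A$. Hence
\begin{equation}\label{eq:pad}
\Prob(S\cap A=\emptyset)\le(1-x)^r\,\E_\pi\frac{K-r}{K-J},
\end{equation}
where under $\E_\pi$ the samples come from $\pi=\mu(\cdot\mid\Y\setminus A)$. We view $\pi$ as a law on $K-1$ points.

The expectation in \eqref{eq:pad} is largest when $\pi$ is uniform. To see this, take two points with masses $p,p'$, and let $\beta=p/(p+p')$. Condition on which samples fall in this pair and on the values of the others. If $l\ge1$ samples fall in the pair, they contribute two distinct values with probability $1-\beta^l-(1-\beta)^l$, and one otherwise. This probability is largest at $\beta=1/2$. Since $(K-r)/(K-J)$ increases with $J$, equalizing the two masses does not decrease the expectation. Repeatedly equalizing the largest and smallest masses converges to the uniform law.

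To evaluate the maximum, take $\mu$ uniform and $A$ a single point. Then \eqref{eq:pad} is an equality, and its left side is $1-r/K$ by symmetry. This proves the first inequality in \eqref{eq:miss}.

For the second, the function $(r-1)\log(1-x)+\log(1+cx)$ is concave. Since $1+c/K=(K-1)/(K-r)$, its derivative vanishes at $x=1/K$. Therefore
\[
(1-x)^{r-1}(1+cx)\le\Big(1-\frac1K\Big)^{r-1}\frac{K-1}{K-r}=\frac{(1-1/K)^r}{1-r/K}.
\]

\emph{Step 3: selection.} Since $1\le\lambda_k\le\rho$, \eqref{eq:c} and \eqref{eq:miss} give
\[
\mu_k(\Y\setminus A)\ge\frac{1-x}{1-x+\rho x}\ge\Prob(S\cap A=\emptyset).
\]
So $\mu_k(A)\le\Prob(S\cap A\ne\emptyset)$ for all $A$. By the weighted form of Hall's theorem, this is exactly the condition for a coupling of $S$ with some $X_k\sim\mu_k$ in which $X_k\in S$ almost surely. Draw $S$ once, and draw each $X_k$ from its conditional law given $S$. \hfill$\square$

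\emph{Implementation.} Step 1 is a Carath\'eodory decomposition. In Step 3, $\mu_k$ lies in the base polytope of the submodular function $A\mapsto\Prob(S\cap A\ne\emptyset)$. Each vertex of that polytope is the law of the top element of $S$ under a ranking of $\Y$. The function is computable in polynomial time, because the probability that the samples miss $A$ and $J=j$ is the coefficient of $z^rw^j$ in $r!\prod_{y\notin A}(1+w(e^{\mu(y)z}-1))$. For rational inputs, $\mu_k$ can thus be decomposed into rankings in polynomial time \cite{gls}.

\medskip
\textbf{Proof of Th.~\ref{th:library}}. Let $\Phi=\sum_y\prod_kW_k(y)^{1/K}$, which starts at $N$. Consider one slot, and mark updated values by primes. The increments $x_k(y)=\langle\mu_k,\hat\ell_k\rangle-\hat\ell_k(y)$ satisfy $\langle\mu_k,x_k\rangle=0$. Assume $\rho\eta x_k(y)\le1$; we check this below.

The ratio $W_k'(y)/W_k(y)$ is a weighted average of $e^{w\eta x_k(y)}$ over $w\in\{1,\rho\}$. Under these weights, $w$ has mean $\lambda_k(y)$ and second moment at most $\rho\lambda_k(y)$. Since $e^z\le1+z+z^2$ for $z\le1$,
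\begin{equation}\label{eq:step}
\frac{W_k'(y)}{W_k(y)}\le1+\lambda_k(y)\big(\eta x_k(y)+\rho\eta^2x_k(y)^2\big).
\end{equation}
We have $\lambda_k\mu=\Lambda_k\mu_k$ with $\Lambda_k\le\rho$, so the linear term has zero mean under $\mu$. By the AM--GM inequality,
\[
\frac{\Phi'}{\Phi}\le\frac1K\sum_{k,y}\mu(y)\frac{W_k'(y)}{W_k(y)}\le1+\frac{\rho^2\eta^2}K\sum_k\langle\mu_k,x_k^2\rangle .
\]
Multiply over the slots and use $W_k\ge\frac12e^{\eta\psi(R_k)}$. For every $y$, the final scores satisfy
\begin{equation}\label{eq:master}
\frac1K\sum_k\psi(R_k(y))\le\frac{\log2N}\eta+\frac{\rho^2\eta}K\sum_{i,k}\langle\mu_{ik},x_{ik}^2\rangle .
\end{equation}

\emph{Full feedback.} Here $x_{ik}\le\sigma$ and $\langle\mu_{ik},x_{ik}^2\rangle\le\sigma^2/4$. Also $R_k(y)=m(\bar u_k(y)-\tilde U_k)$, where $\tilde U_k=\frac1m\sum_i\langle\mu_{ik},u_{ik}\rangle$. Take $\eta=(\rho\sigma)^{-1}\sqrt{\log(2N)/m}$. If $m\ge\log2N$, the assumption holds and \eqref{eq:master} gives
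\begin{equation}\label{eq:full}
\frac1K\sum_k\psi\big(\bar u_k(y)-\tilde U_k\big)\le\frac54\rho\sigma\sqrt{\frac{\log2N}m}.
\end{equation}
If $m<\log 2N$, then \eqref{eq:full} holds because its left side is at most $\rho\sigma$. Finally, $U_k-\tilde U_k$ is an average of $m$ martingale differences of variance at most $\sigma^2/4$, so
\begin{equation}\label{eq:dev}
\E|f(U_k)-f(\tilde U_k)|\le L\sigma/(2\sqrt m).
\end{equation}
Combining \eqref{eq:psi}, \eqref{eq:full} and \eqref{eq:dev} with $\log2N>1$ proves the first bound.

\emph{Bandit feedback.} Here $x_{ik}\le\Delta$ and $\langle\mu_{ik},x_{ik}^2\rangle\le\Delta^2/\mu_{ik}(X_{ik})$, which has mean $N\Delta^2$. Take $\eta=(\rho\Delta)^{-1}\sqrt{\log(2N)/(Nm)}$ and $\gamma=1/\sqrt{Nm}$. The assumption holds since $\log2N\le N$. The right side of \eqref{eq:master} then has mean at most $2\rho\Delta\sqrt{Nm\log2N}$.

From $\ell_{ik}(X_{ik})=\sum_{y'}(\mu_{ik}(y')+\gamma)\hat\ell_{ik}(y')$ we get
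\[
m(\bar u_k(y)-U_k)=R_k(y)+\gamma\sum_{i,y'}\hat\ell_{ik}(y')+Q_k ,
\]
where $Q_k=\sum_i(\hat\ell_{ik}(y)-\ell_{ik}(y))$. The middle term is nonnegative, with mean at most $\gamma Nm\Delta$.

To bound $Q_k$, fix a slot and put $p=\mu_{ik}(y)$, $\ell=\ell_{ik}(y)$ and $z=\gamma\ell/(\Delta(p+\gamma))$. Then $1-z\ge p/(p+\gamma)$. Conditionally on the past,
\[
\E\, e^{\gamma\hat\ell_{ik}(y)/\Delta}=1+p(e^z-1)\le1+\frac{pz}{1-z}\le1+\frac{\gamma\ell}\Delta .
\]
Hence $\E e^{\gamma Q_k/\Delta}\le1$, and $\E(Q_k)_+\le\Delta/\gamma$. As $\psi(z+z')\le\psi(z)+\rho z'_+$, the two extra terms add at most $2\rho\Delta\sqrt{Nm}$. Dividing by $m$ and applying \eqref{eq:psi} proves the second bound. \hfill$\square$

\medskip
\textbf{Proof of Th.~\ref{th:threshold}}. Let $r\ge r^\star$, and apply Th.~\ref{th:library} to a finite $\varepsilon$-net of $\Theta$. Under either feedback, $\Reg_m\le LG\varepsilon+o(1)$ uniformly over the sequences. Since $\varepsilon$ is arbitrary, the floor is zero.

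For necessity we use a two-phase sequence, in the manner of \cite{mannor,sisalem}. We treat a benchmark with $s$ models, which also serves Th.~\ref{th:s}. Let $r,s<K$, let $\Theta$ be the simplex in $\mathbb R^K$, and let $P$ be a uniformly random set of $s$ users. In the first $\delta m$ slots, $u_{ik}(\theta)=a+\Delta\,\theta(k)$, where $\theta(k)$ is the $k$-th coordinate. Afterwards the users in $P$ receive the constant $a$, and the others receive $b$.

The benchmark can give each $k\in P$ the $k$-th vertex. The users in $P$ then average $a+\delta\Delta$, and the others average $b-\delta\Delta$.

For the learner, let $q_k$ be the expected average of $\theta_{ik}(k)$ over the first phase. It does not depend on $P$. The coordinates of each deployed model sum to one, so $\sum_kq_k\le r$. Given $P$, the mean of $U_k$ is $a+q_k\delta\Delta$ for $k\in P$, and $b-(1-q_k)\delta\Delta$ otherwise. Put $q=r/K$. By Jensen's inequality and the monotonicity of $f$, some choice of $P$ has
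\begin{multline}\label{eq:lower}
K\Reg_m\ge s\big[f(a+\delta\Delta)-f(a+q\delta\Delta)\big]\\
-(K-s)\big[f(b-(1-q)\delta\Delta)-f(b-\delta\Delta)\big].
\end{multline}
The right side is zero at $\delta=0$, and its derivative there is
\[
\frac{\Delta f'(b)}K\big[s\rho(K-r)-r(K-s)\big].
\]
If this is positive, a small rational $\delta$ gives a fixed positive regret for all $m$ such that $\delta m$ is an integer. For $s=1$, it is positive exactly when $r<K\rho/(K+\rho-1)$. \hfill$\square$

\medskip
\textbf{Proof of Th.~\ref{th:owo}}. Put $D_1=D$, and $D_t=D^\star$ for $t\ge2$. The convex set $\Theta_t=\{\theta\in\Theta:\|\theta-x_t\|\le D_t\}$ contains $\theta_t^\star$. All candidates will lie in $\Theta_t$, so we may take $\sigma\le2GD_t$.

Let $w$ be any vector of $\{1,\rho\}^K$, normalized to sum to one. We show below that each library has a candidate $y$ with
\begin{equation}\label{eq:rich}
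\langle w,\bar u(\theta_t^\star)-\bar u(y)\rangle\le GD_t\varepsilon .
\end{equation}
We have $\sum_k\psi(z_k)=\max_{\lambda\in\{1,\rho\}^K}\langle\lambda,z\rangle$. Apply \eqref{eq:rich} to the maximizer for $z=\bar u(\theta_t^\star)-\tilde U$, whose entries sum to at most $\rho K$. This shows that \eqref{eq:full} holds for $\theta_t^\star$, with the extra term $\rho GD_t\varepsilon$. By \eqref{eq:psi} and \eqref{eq:dev}, round $t$ has regret at most $LGD_t(\varepsilon+4\sqrt{\log(2N)/m})$. Averaging over $t$ gives the theorem. It remains to prove \eqref{eq:rich}.

\emph{(A)} Take a maximal $D_t/\sqrt m$-separated subset of $\Theta_t$. The usual volume argument bounds its size, and the Lipschitz property gives \eqref{eq:rich}.

\emph{(B)} For each $w$, run projected gradient ascent on $\sum_kw_ku_{ik}$ over $\Theta_t$, starting from $x_t$. With step $\zeta$, its average regret is at most \cite{orabona}
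\begin{equation}\label{eq:oga}
D_t^2/(2\zeta m)+\zeta G^2/2 .
\end{equation}
Take $\zeta=D_t/(G\sqrt m)$.

\emph{(C)} For each tuple $I=(k_1,\dots,k_n)$ of users, run the same method on $\frac1n\sum_ju_{ik_j}$. Use a fixed choice of supergradients for each $u_{ik}$, and the step $\zeta=D_t\sqrt n/(Gm)$. Call the iterates $\theta_i^I$. Now \eqref{eq:oga} is at most $GD_t/\sqrt n$.

We use the stability argument of \cite{bassily}. Let $I'$ be $I$ with $k_1$ replaced by $k'$, and let $e_i=\|\theta_i^I-\theta_i^{I'}\|$. Projections are nonexpansive, and by concavity the $n-1$ common users contribute a nonpositive cross term. Thus
\[
e_{i+1}^2\le e_i^2+4\zeta Ge_i/n+4\zeta^2G^2 .
\]
Summing and solving the quadratic inequality for $\max_ie_i$ gives
\[
\max_ie_i\le4\zeta Gm/n+2\zeta G\sqrt m\le6D_t/\sqrt n ,
\]
where we used $n\le\sqrt m$. Draw $k_1,\dots,k_n,k'$ independently from $w$. Then
\[
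\E\langle w,u_i(\theta_i^I)\rangle=\E u_{ik'}(\theta_i^I)\ge\E u_{ik'}(\theta_i^{I'})-6GD_t/\sqrt n .
\]
By symmetry, $\E u_{ik'}(\theta_i^{I'})=\E\frac1n\sum_ju_{ik_j}(\theta_i^I)$. Averaging over $i$ and using \eqref{eq:oga} shows that \eqref{eq:rich} holds in expectation over $I$, with $\varepsilon=7/\sqrt n$. Hence it holds for some $I$. \hfill$\square$

\medskip
\textbf{Proof of Th.~\ref{th:s}}. We need a second sampling rule.

\begin{lemma}\label{lem:switch}
Let $\pi$ be a distribution on $\Y$ and $\lambda:\Y\to[1,\rho]$. A user is offered $\lfloor\rho\rfloor$ independent samples from $\pi$. Independently, with probability $\rho-\lfloor\rho\rfloor$, she is offered one more. She can select an offered sample whose law is proportional to $\lambda\pi$.
\end{lemma}

\begin{proof}
Let $g=(\lambda-1)/(\rho-1)$, $\bar g=\langle\pi,g\rangle$ and $\pi^c=(1+cg)\pi/(1+c\bar g)$. The first sample has law $\pi^0$. Suppose she holds a sample with law $\pi^c$, and the next sample $Y$ is offered with probability $\beta$. She switches to it with probability $g(Y)/Z$, where $Z=1+(c+\beta)\bar g$. The new law is $\beta g\pi/Z+(1-\beta\bar g/Z)\pi^c=\pi^{c+\beta}$. She ends with $\pi^{\rho-1}\propto\lambda\pi$.
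\end{proof}

If $r<s\rho$, the derivative after \eqref{eq:lower} is positive for large $K$, which proves necessity.

Let $r\ge s\rho$, and let $\Y$ be a net. For a tuple $Y\in\Y^s$, put $W_k(Y)=\frac1s\sum_jW_k(Y_j)$ and $\mu(Y)\propto\prod_kW_k(Y)^{1/K}$. Given $Y\sim\mu$, user $k$ looks at the entry $Y_j$ with probability proportional to $W_k(Y_j)$. Let $\pi_k$ be the law of this entry. We serve her from $\mu_k\propto\lambda_k\pi_k$, and update the scores as before.

To realize these laws, deploy $\lfloor\rho\rfloor$ independent tuples from $\mu$. Let $\beta=\rho-\lfloor\rho\rfloor$. From one more tuple, deploy an independent random set of at most $\lceil s\beta\rceil$ positions that contains each position with probability $\beta$. This uses at most $\lceil s\rho\rceil\le r$ models. Each user applies Lemma~\ref{lem:switch} to the entries she looks at.

The potential $\Phi=\sum_Y\prod_kW_k(Y)^{1/K}$ starts at $N^s$. By AM--GM,
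\[
\frac{\Phi'}\Phi\le\frac1K\sum_{k,y}\pi_k(y)\frac{W_k'(y)}{W_k(y)},
\]
and the linear term of \eqref{eq:step} again cancels. Also $W_k(Y)\ge e^{\eta\psi(R_k(Y_j))}/(2s)$ for every $j$. So \eqref{eq:master} holds for every tuple and every assignment of users to its entries, with $\log(2sN^s)$ in place of $\log2N$. The regret against the net is then at most $2L\Delta\sqrt{\log(2sN^s)/m}$, and the floor is zero. \hfill$\square$

\medskip
\textbf{Proof of Th.~\ref{th:floor}}. \emph{Upper bound.} We combine the minimax theorem with posterior sampling, as in \cite{bubeck}. Restrict the models to an $\varepsilon$-net $\Y$ of size $N$. Round the observed utilities down to a grid of mesh $\Delta/m$ in $[a,b]$. This costs at most $LG\varepsilon+L\Delta/m$ and makes the game finite. By the minimax theorem, it suffices to give a learner for each known distribution over rounded sequences.

Let $\mathcal F_i$ be generated by the utilities of slots $1,\dots,i$. Let $y^\star$ be the fairest candidate in hindsight, and put $\hat u_{ik}(y)=\E[u_{ik}(y)\mid\mathcal F_{i-1}]$. In slot $i$, deploy $r$ independent samples from the law of $y^\star$ given $\mathcal F_{i-1}$. Give user $k$ the sample with the largest $\hat u_{ik}$.

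For each $k$, the variables $o_{ik}=\hat u_{ik}(y^\star)$ form a one-user process. Given $\mathcal F_{i-1}$, the values of $\hat u_{ik}$ at the samples are independent copies of $o_{ik}$, and the samples are independent of $u_{ik}$. So the conditional mean of her utility is exactly $v_{ik}$ from \eqref{eq:v}. Hence $\E|U_k-\bar v_k|\le\Delta/(2\sqrt m)$.

For each fixed $y$, the terms $u_{ik}(y)-\hat u_{ik}(y)$ are martingale differences with range $\Delta$. Hoeffding's lemma and the maximal inequality over $\Y$ give $\E|\bar u_k(y^\star)-\bar o_k|\le\Delta\sqrt{\log(2N)/(2m)}$. Finally, $\E[f(\bar o_k)-f(\bar v_k)]\le V_r$ by definition. The minimax regret is thus at most $V_r+LG\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

\emph{Lower bound.} Fix a one-user process of length $n$ on a space $\Omega$, and let $\mathcal F_n$ contain all subsets of $\Omega$. Take the $M$-ary tree of depth $n$, with leaves $y\in[M]^n$.

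Label the tree independently for each user $k$, as follows. The root gets a random atom of $\mathcal F_0$. Each node at depth $j$ gets an atom of $\mathcal F_j$, drawn from the conditional law given its parent's label, with fresh randomness. Each leaf then carries a point $\omega_k(y)\in\Omega$ with the original law.

Draw a uniform leaf $z$, independently of the labels. Let $m$ be a multiple of $n$, and split the round into $n$ equal phases. In phase $j$, user $k$ values leaf $y$ at
\[
A_{kj}(y)=\begin{cases}o_j(\omega_k(y))&\text{if }y_{1:j-1}=z_{1:j-1},\\ a&\text{otherwise.}\end{cases}
\]
Let $\Theta$ be the simplex on the leaves, and extend the utilities linearly. Write $v_{kj}=v_j(\omega_k(z))$, and let $\bar v_k$ be its average over $j$. The vertex $z$ has expected per-user fairness $\E f(\bar o)$, and $\E f(\bar v_k)=\E f(\bar v)$.

For an $r$-tuple $Y$ of leaves, let $B_{kj}(Y)=\max_{y\in Y}A_{kj}(y)$. Call $Y$ \emph{lucky in phase $j$} if one of its leaves begins with $z_{1:j}$. We claim that otherwise
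\begin{equation}\label{eq:tree}
\E\big[B_{kj}(Y)\mid z,\omega_k(z)\big]\le v_{kj}.
\end{equation}

Fix $x\in[a,b]$. For a node, let $H$ be the probability that $o_j\le x$ given its label. Given that label, any $l$ leaves below the node, counted with multiplicity, all have $o_j\le x$ with probability at least $H^l$. This is clear at a leaf, where $H\in\{0,1\}$. At an inner node, suppose $l_c$ of the leaves lie below child $c$. By conditional independence, induction and Jensen's inequality, the probability is at least $\prod_c\E[H_c^{l_c}]\ge\prod_cH^{l_c}=H^l$.

Apply this at the node $z_{1:j-1}$. The leaves of $Y$ that are not below it have value $a$. The others are not below $z_{1:j}$, so their labels are independent of $\omega_k(z)$ given the label of this node. Hence $B_{kj}(Y)\le x$ with conditional probability at least $H^r$. Integrating over $x$ gives \eqref{eq:tree}.

Now fix a learner. Each deployed model is a distribution on leaves, so the $r$ models of a slot define a product law on tuples $Y$. In that slot, user $k$ receives at most the mean of $B_{kj}(Y)$ under this law. Let $p_j$ be the average of these laws over phase $j$. Since $f$ is concave and increasing,
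\[
\frac1K\sum_k\big(f(U_k)-f(\bar v_k)\big)\le\frac1n\sum_{j,Y}p_j(Y)Z_j(Y),
\]
where $Z_j(Y)=\frac1K\sum_kf'(\bar v_k)(B_{kj}(Y)-v_{kj})$.

Given $z$, the $K$ terms of $Z_j(Y)$ are independent, and each is at most $L\Delta$ in absolute value. If $Y$ is not lucky, their means are nonpositive by \eqref{eq:tree}, so $\E[Z_j(Y)_+\mid z]\le L\Delta/\sqrt K$. The utilities of phases $1,\dots,j$ are independent of $z_j$, so the lucky tuples have expected $p_j$-mass at most $r/M$. There are $M^{nr}$ tuples. Averaging over the random sequence therefore yields
\[
\Gamma(K,r)\ge\E\big[f(\bar o)-f(\bar v)\big]-L\Delta\Big(\frac rM+\frac{M^{nr}}{\sqrt K}\Big).
\]
Let $K\to\infty$, then $M\to\infty$, and take the supremum over processes. \hfill$\square$

\medskip
\textbf{Proof of Cor.~\ref{cor}}. \emph{(i)} Rescale $[a,b]$ to $[-1,1]$. We show that $\sup\E[\bar v^2-\bar o^2]=1/3$ when $r=1$. Apply $xy-x^2\le y^2/4$ to $x=v_j-\bar v$ and $y=o_j-\bar o$, and use $o_j^2\le1$. This gives
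\[
C:=\frac1n\sum_jv_j(o_j-v_j)\le\bar v(\bar o-\bar v)+\frac{1-\bar o^2}4 .
\]
It follows that
\[
\bar v^2-\bar o^2+\tfrac43C\le\tfrac13-\tfrac13(\bar v-2\bar o)^2\le\tfrac13 .
\]
Also $\E C=0$, because $v_j=\E[o_j\mid\mathcal F_{j-1}]$. For equality, take $(o_1,o_2,o_3)=(-\xi,\xi,\xi)$, where the uniform sign $\xi$ is revealed after the first step. Then $\bar o=\xi/3$ and $\bar v=2\xi/3$.

Now expand $f$ to second order at $u_0$. The linear term cancels, since $\E\bar o=\E\bar v$. The quadratic term has supremum $\frac12|f''(u_0)|(\Delta/2)^2/3=|f''(u_0)|\Delta^2/24$. The two remainders total at most $f'''(a)\Delta^3/24$.

\emph{(ii)} Here $\rho=b/a$. Let $v_j^{(l)}$ denote \eqref{eq:v} with exponent $l$. It is concave in $l$, and $v_j^{(0)}=a$. Comparing $o_j$ with the best of $r$ further copies and using Jensen's inequality,
\[
\E[(o_j-v_j)_+\mid\mathcal F_{j-1}]\le v_j^{(r+1)}-v_j^{(r)}\le(v_j-a)/r .
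\]
Put $Z_j=a+\frac1n\sum_{l\le j}(v_l-a)$. It is $\mathcal F_{j-1}$-measurable and increases from $Z_0=a$ to $Z_n=\bar v\le b$. A logarithmic telescoping sum, as in \cite{banerjee,huang}, gives
\begin{align*}
\E\frac{\bar o}{\bar v}&\le1+\frac1n\E\sum_j\frac{(o_j-v_j)_+}{Z_j}\\
&\le1+\frac1r\E\sum_j\frac{Z_j-Z_{j-1}}{Z_j}\le1+\frac{\log\rho}r .
\end{align*}
The upper bound follows from the concavity of the logarithm.

Since $V_r\ge0$, the lower bound is trivial for $\rho<5$. Otherwise let $h=\lfloor\log_4(\rho-1)\rfloor$, so that $h\ge\frac13\log\rho$. Use $h$ phases, where phase $j$ has $2^{j-1}$ steps. Then $n=2^h-1$ and $\Delta/n\ge ah$.

Draw $\tau$ uniformly from $[h]$. Set $o=b$ during phase $\tau$, and $o=a$ otherwise. At the end of phase $j$, the filtration reveals whether $\tau=j$. Then $v\le a+\Delta r/(h-\tau+1)$ up to the end of phase $\tau$, and $v=a$ afterwards. Also $\bar o\ge\Delta2^{\tau-1}/n\ge ah$. Therefore
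\[
\frac{\bar v}{\bar o}\le\frac1h+\frac{2r}{h-\tau+1}\le\frac{3r}{h-\tau+1}.
\]
Since $h!\ge(h/e)^h$, we get $V_r\ge\log\frac h{3er}\ge\log\frac{\log\rho}{9er}$. Together with $V_r\ge0$, this gives $V_r\ge\log(1+\frac{\log\rho}r)-\log(1+9e)$, and $\log(1+9e)<4$. \hfill$\square$

\end{document}
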